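# The Symmetric Root Locus Decides When Input-Constrained Model Predictive Control Can Be Solved in O(log N) Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton step in Model Predictive Control can be computed in parallel time logarithmic in the horizon $N$, by merging time blocks in a tree. This paper asks for which plants the input bounds can be kept inside the blocks, so that one pass through the tree solves the whole problem exactly. For stable single-input plants with poles in the right half plane, and under non-degeneracy assumptions, the symmetric root locus gives the answer. If the locus stays on the positive real axis, a block has $O(N^{2n})$ active sets, where $n$ is the state dimension, and time $O(\log N)$ suffices. For every other such model there can be exponentially many active sets, time $\Omega(\sqrt N)$ is necessary, and the problem is P-complete.

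## 1 Introduction

Linear Model Predictive Control (MPC) requires the solution of a quadratic program (QP) at every sample, usually by a sequence of Newton steps. Nielsen and Axehill [1] split the horizon into blocks with prescribed end states, solve the blocks parametrically and repeat the reduction. This gives one Newton step in time $O(\log N)$. The input bounds are left to an outer iteration, and it is remarked in [1] that the blocks thereby escape the complexity of general multiparametric programming. The question studied here is when the outer iteration can be removed.

Other parallel methods for the equality-constrained problem are found in [2–5]. Recent solvers such as [6, 7] still treat inequalities iteratively. Exact parametric solutions are piecewise affine [8], and their active sets can be generated stage by stage [9], but the general bound on their number is exponential. A recursion with polynomially many candidates is known for tridiagonal and Hessenberg complementarity problems [10]. On the negative side, general convex QP is P-complete [11], and MPC stability is undecidable when the model is part of the input [12]. These results do not tell whether a given plant admits a fast exact parallel solver.

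This paper makes two contributions. First, if the symmetric root locus is real and positive, the bound of [1] is extended from one Newton step to the entire constrained problem. Second, this is shown to be impossible for every other model satisfying the assumptions of Section 2.

| | Real locus | Otherwise |
|---|---|---|
| Active sets of a block, worst case | $O(N^{2n})$ | $2^{\Omega(N)}$ |
| Parallel time, polynomially many processors | $O(\log N)$ | $\Omega(\sqrt N)$ |
| Deciding whether a bound is active | in NC | P-complete |

Throughout, $D=2n$, and $V(\sigma)$ is the number of sign changes in a sequence $\sigma$ after its zeros are deleted. Implied constants depend only on the model.

**Definition 1.** Parallel time is measured on a shared-memory machine with concurrent reads and writes. Real arithmetic, sign tests and integer operations on addresses take unit time. Addresses and control flow depend on real data only through sign tests.

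## 2 Problem Formulation

Consider, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R$,

$$
\begin{aligned}
\min\quad&\sum_{t=0}^{N-1}\Big(\tfrac12\begin{bmatrix}x_t\\u_t\end{bmatrix}^T\!H\begin{bmatrix}x_t\\u_t\end{bmatrix}+f_{x,t}^Tx_t+f_{u,t}u_t\Big)+\tfrac12x_N^TH_Nx_N+f_N^Tx_N\\
\text{s.t.}\quad&x_0=\bar x,\qquad x_{t+1}=Ax_t+Bu_t+a_t,\qquad u_{t,\min}\le u_t\le u_{t,\max}.
\end{aligned}\tag{1}
$$

The matrix $H$ has blocks $H_x,H_{xu},H_u$. The *model* $(A,B,H,H_N)$ is fixed and rational. The *data* are $N$, $\bar x$, the terms $a_t$ and $f$, and the bounds, which may vary with time as in [1].

**Assumption 1.** The eigenvalues of $A$ satisfy $|z|<1$ and $\operatorname{Re}z>0$.

**Assumption 2.** $H_N\succeq0$, $H\succeq\operatorname{diag}(0,r)$ for some $r>0$, and $\varphi:=H_u-H_{xu}^TA^{-1}B\ne0$.

**Assumption 3.** There are no cancellations in the Popov function

$$
\Phi(z)=\begin{bmatrix}(z^{-1}I-A)^{-1}B\\1\end{bmatrix}^TH\begin{bmatrix}(zI-A)^{-1}B\\1\end{bmatrix},
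$$

that is, $\Phi$ has degree $D$.

Assumption 1 holds for any stable continuous-time plant sampled fast enough. Assumption 2 holds for the usual convex costs with $H_{xu}=0$ and $H_u>0$. Assumption 3 holds generically.

**Definition 2.** The model has a *real locus* if, for every $\varsigma>0$, all zeros of $\Phi+\varsigma$ are real and positive.

The zeros inside the unit circle are the closed-loop poles of the unconstrained regulator with input weight $H_u+\varsigma$. As $\varsigma$ varies, the zeros trace the symmetric root locus.

## 3 Problem decomposition

The KKT conditions at stage $t$ are

$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+a_t,\\
\lambda_t&=H_xx_t+H_{xu}u_t+f_{x,t}+A^T\lambda_{t+1},\\
v_t&=H_{xu}^Tx_t+H_uu_t+f_{u,t}+B^T\lambda_{t+1},
\end{aligned}\tag{2}
$$

$$
u_t\in[u_{t,\min},u_{t,\max}],\qquad v_t>0\Rightarrow u_t=u_{t,\min},\qquad v_t<0\Rightarrow u_t=u_{t,\max}.\tag{3}
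$$

Here $v_t$ is the gradient of the cost with respect to $u_t$. For (1) the boundary conditions are

$$
x_0=\bar x,\qquad\lambda_N=H_Nx_N+f_N.\tag{4}
$$

A subproblem of [1] with the bounds retained instead prescribes the states at both ends of a block. Its solution satisfies (2)–(3) for some multipliers, even if it is primal degenerate. It is therefore enough to study all solutions of (2)–(3) on a block.

### 3.1 The homogeneous equations

Let $\xi=(x,\lambda)$ and $\omega(\xi,\xi')=x^T\lambda'-\lambda^Tx'$. When $a$ and $f$ vanish, (2) becomes

$$
\xi_{t+1}=Q(\xi_t+\beta u_t),\qquad v_t=\varphi u_t+\omega(\beta,\xi_t),\tag{5}
$$

$$
Q=\begin{bmatrix}A&0\\-A^{-T}H_x&A^{-T}\end{bmatrix},\qquad\beta=\begin{bmatrix}A^{-1}B\\H_xA^{-1}B-H_{xu}\end{bmatrix}.
$$

Its transfer function is $\Phi$, so (5) is controllable and observable by Assumption 3. Write $\Phi=p/q$ with $q(z)=\det(zI-Q)$, and define

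$$
T_\alpha\xi=Q\big(\xi-\tfrac{\alpha}{\varphi}\,\omega(\beta,\xi)\beta\big),\qquad 0\le\alpha\le1.
$$

Thus $T_0$ is a step with $u_t=0$, and $T_1$ is a step with $v_t=0$. Each $T_\alpha$ preserves $\omega$ and has the palindromic characteristic polynomial

$$
c_\alpha=(1-\alpha)q+\alpha p/\varphi .
$$

**Lemma 1.** The locus is real if and only if $\varphi>0$ and every $c_\alpha$, $0<\alpha<1$, has only real roots. The roots are then real and positive for $0\le\alpha\le1$.

*Proof.* Since $\Phi(0)=\Phi(\infty)=\varphi$, a negative $\varphi$ puts $z=0$ on the locus. If $\varphi>0$, the roots of $c_\alpha$ are the zeros of $\Phi+\varphi(1-\alpha)/\alpha$. Reality of the roots extends to $\alpha=0,1$ by continuity. They are positive at $\alpha=0$ by Assumption 1, and cannot cross zero because $\det T_\alpha=1$. ∎

### 3.2 Active sets of a block

Let $\varphi>0$ and $s_t=u_t-v_t/\varphi$. By (2), $s_t$ is an affine function of $\xi_t$ alone. Condition (3) says that $u_t$ is the projection of $s_t$ onto the bounds. The *pattern* of a solution is the list of truth values of the conditions $s_t\le u_{t,\min}$ and $s_t\ge u_{t,\max}$. It determines the active set.

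**Theorem 1.** Let the locus be real. Any two solutions of (2)–(3) on a block, with the same stage data and arbitrary boundary values, satisfy $V(s-s')\le D-1$.

*Proof.* See Appendix A.1. ∎

**Corollary 1.** If the locus is real, a block of length $N$ has at most $\sum_{i=0}^{D}2^i\binom Ni$ patterns.

*Proof.* A set of conditions is *shattered* if all truth assignments to it occur. Pajor's form of the Sauer–Shelah lemma [13] states that there are at most as many patterns as shattered sets.

The two conditions at one time are never shattered. Neither are $D+1$ conditions at distinct times, since two suitable complementary assignments would make $s-s'$ alternate strictly at those times. Counting the remaining sets gives the bound. ∎

## 4 Problem reduction in parallel

A *record* for a block starting at time $t_0$ consists of a pattern and the resulting affine maps $\xi_{t_0}\mapsto\xi_t$ along the block. The pattern occurs exactly when its strict and non-strict linear inequalities in $\xi_{t_0}\in\mathbb R^D$ are feasible.

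**Algorithm 1** (Parallel solution of the constrained problem)

1. For each stage, list its feasible records.
2. While more than one block remains, pair adjacent blocks and do the following in parallel.
   - Compose every record of the left block with every record of the right block.
   - Discard the infeasible records and compact the list.
3. For each remaining record, solve (4) for $\xi_0$.
4. Return a trajectory that satisfies the inequalities of its record.

**Theorem 2.** If the locus is real, Algorithm 1 solves (1) exactly in time $O(\log N)$ on $N^{O(n)}$ processors. For rational data the problem is in NC.

*Proof.* The restriction of a solution to a smaller block is a solution, so no pattern is lost. In Step 3, each system is equivalent to the KKT system of a strictly convex problem with some inputs fixed, and is nonsingular. Step 4 accepts precisely the solution of (2)–(4).

It remains to perform each of the $\lceil\log_2N\rceil$ levels in constant time. This is immediate for composition. By Helly's theorem, feasibility can be tested on all subsets of at most $D+1$ inequalities simultaneously, and each test has constant size.

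Compaction uses hashing, as in [14]. Let $K$ be the bound in Corollary 1, increased to a large constant if necessary. Keep each list in an array of size $R=K^3$. After composition at most $K$ of the $R^2$ addresses survive. The product of their pairwise differences has at most $K^2\log_2R$ prime factors, which is fewer than the number of primes up to $R$. Hence reduction modulo some integer at most $R$ is injective on the survivors. All moduli can be tested simultaneously.

For rational data, all numbers have polynomial length, which gives membership in NC. ∎

## 5 Limits of parallel computation

### 5.1 Models without a real locus

**Theorem 3.** Fix any model satisfying Assumptions 1–3 whose locus is not real.

1. For all large $N$ there are data for which (1) has $2^{\Omega(N)}$ optimal active sets as $\bar x$ alone varies. Each occurs on an open set of initial states.
2. For rational data, deciding whether a specified bound is active at the optimum is P-complete under NC reductions.

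*Proof.* See Appendices A.2–A.4. ∎

The first statement gives a lower bound that needs no complexity assumption. The counting follows the parametric method of [15].

**Corollary 2.** For such a model, finding the optimal active set with at most $2^{\sqrt N}$ processors takes time $\Omega(\sqrt N)$.

*Proof.* Fix the data of Theorem 3(1), and suppose that $P$ processors use $T$ steps. Given the earlier test outcomes, each register is a rational function of $\bar x$ of degree at most $2^T$. A family of $P$ polynomials of degree $d$ in $n$ variables has $(O(Pd))^n$ sign patterns [16]. There are therefore at most $(O(P2^T))^{nT}$ possible outputs, so $T(T+\log P)=\Omega(N)$. ∎

**Remark 1.** These bounds concern exact solutions. The hard data are time-varying and have $O(N)$ bits per entry. For every model, projected gradient iterations reduce the error by a factor $\varepsilon$ in time $O(\log N\log(1/\varepsilon))$.

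### 5.2 Examples

If $A$ has a non-real eigenvalue, then $c_\alpha$ has non-real roots for small $\alpha$. Such a plant is hard for all weights satisfying the assumptions.

For $n=1$, non-real roots of $c_\alpha$ would lie on the unit circle, where $\Phi\ge r$. The locus is thus real exactly when $\varphi>0$. In particular, the scalar model with $A=1/4$, $B=1$, $H_x=H_u=2$ and $H_{xu}=1$ is P-complete.

Finally, take the transfer function $1/((z-\frac12)(z-\frac14))$, with unit output weight and input weight $r$. With $w=z+1/z$,

$$
\Phi=r+\frac{8}{(w-5/2)(w-17/4)}.
$$

The locus is real exactly when $r\ge512/49$. For those weights the problem is solved in time $O(\log N)$. For every smaller rational $r>0$ it is P-complete.

## 6 Conclusions

Under Assumptions 1–3, the logarithmic-time reduction of [1] extends to input bounds exactly when the symmetric root locus is real and positive. The processor count of Algorithm 1 is a polynomial of high degree, and no practical speed-up is claimed. Multiple inputs, real poles of both signs, and the classification under constant bounds remain open.

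## A Proofs

### A.1 Proof of Theorem 1

A matrix is *totally positive* if all its minors are positive. By Fekete's criterion, it suffices to check minors with consecutive rows and columns [17]. The next lemma is a discrete form of the disconjugacy criterion of Hartman and Levin. Its proof adapts the classical reduction of order [18, 19].

**Lemma 2.** Let $C$ be an $m\times(m+D)$ matrix whose row $t$ is supported on columns $t,\dots,t+D$. Let $F=[F_0,\dots,F_D]$ be totally positive, with $(-1)^{D-i}CF_i>0$ entrywise. Then $V(C^T\sigma)\ge V(\sigma)+D$ for every $\sigma\ne0$.

*Proof.* Use induction on $D$, here any nonnegative integer. For $D=0$, $C$ is positive diagonal. In general, the inverse of a totally positive matrix has checkerboard signs. Applying this to rows $t,\dots,t+D$ of $F$ gives $(-1)^DC_{tt}>0$. In particular $C^T\sigma\neq0$.

First, a vector $e$ is constructed with $Ce=0$ and $[e,F_1,\dots,F_D]$ totally positive. Put $e=F_0$ in the last $D$ rows. Suppose that the rows after $t$ have been constructed and form a totally positive matrix. Define $e_t$ by $(Ce)_t=0$.

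Let $h=\sum_{i\ge1}\gamma_iF_i$ agree with $e$ in rows $t+1,\dots,t+D$. Cramer's rule gives $(-1)^{i-1}\gamma_i>0$, so $(-1)^{D-1}(Ch)_t>0$. Hence

$$
e_t-h_t=-(Ch)_t/C_{tt}>0 .
$$

Let $\Delta_{t,j}$ and $P_{t,j}$ be the determinants of $[e,F_1,\dots,F_j]$ and $[F_1,\dots,F_j]$ on consecutive rows starting at $t$. Then $\Delta_{t,D}=(e_t-h_t)P_{t+1,D}>0$. The Desnanot–Jacobi identity

$$
\Delta_{t,j-1}P_{t+1,j}=\Delta_{t,j}P_{t+1,j-1}+\Delta_{t+1,j-1}P_{t,j}
$$

gives $\Delta_{t,j}>0$ successively for $j=D-1,\dots,0$. Fekete's criterion completes the construction.

Now define $(\nabla h)_t=h_{t+1}/e_{t+1}-h_t/e_t$. Since $Ce=0$, there is a factorization $C=C'\nabla$, where row $t$ of $C'$ is supported on $t,\dots,t+D-1$. The consecutive minors of $[\nabla F_1,\dots,\nabla F_D]$ are positive multiples of minors of $[e,F_1,\dots,F_D]$. So the induction hypothesis applies to $C'$.

Finally, $(\nabla^T\tau)_t=(\tau_{t-1}-\tau_t)/e_t$, where $\tau=C'^T\sigma\neq0$ is padded with a zero at each end. By the discrete Rolle theorem this operation adds at least one sign change. ∎

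To prove the theorem, number the stages $0,\dots,N-1$ and put $\sigma=s-s'$. Projection onto an interval is monotone and nonexpansive, so for some $\alpha_t\in[0,1]$,

$$
u_t-u_t'=\alpha_t\sigma_t,\qquad v_t-v_t'=-\varphi(1-\alpha_t)\sigma_t .
$$

The difference of the two solutions satisfies (5). By Cayley–Hamilton, solutions of (5) obey $\sum_ip_iu_{t+i}=\sum_iq_iv_{t+i}$, where $p_i,q_i$ are the coefficients of $p,q$. Let row $t$ of $C$ contain the coefficients of $c_{\alpha_t}$. As these are palindromic, the relation reads

$$
(C^T\sigma)_j=0,\qquad D\le j\le N-1.\tag{6}
$$

If all convex combinations of two monic polynomials of equal degree are real-rooted, then the larger of their $i$th roots is at most the smaller of their $(i+1)$st roots [20]. By Lemma 1 this applies to $q$ and $p/\varphi$.

Increase the $i$th root of both by $i\varepsilon$, and form $C_\varepsilon$ with the same $\alpha_t$. There are now numbers $0<\mu_0<\dots<\mu_D$ with both $i$th roots in $(\mu_{i-1},\mu_i)$. Lemma 2 applies to $C_\varepsilon$ with the totally positive Vandermonde matrix $F_{ti}=\mu_i^t$.

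Let $\sigma_\varepsilon$ solve (6) for $C_\varepsilon$, with the same first $D$ entries as $\sigma$. The vector $C_\varepsilon^T\sigma_\varepsilon$ has at most $2D$ nonzero entries, so $V(\sigma_\varepsilon)\le D-1$. As $\varepsilon\to0$, $\sigma_\varepsilon\to\sigma$, and sign changes cannot be created in the limit. ∎

### A.2 Schedules and responses

A *schedule* is an $\ell$-periodic division of $\mathbb Z$ into *pinned* and *free* times, where $0,\dots,g-1$ are pinned and $D\le g\le\ell$. Let $W$ be the product over one period of $T_0$ at pinned times and $T_1$ at free times.

The matrix $W$ has no eigenvalue of modulus one. Indeed, complex solutions of (5) satisfy

$$
r|u_t|^2\le\begin{bmatrix}x_t\\u_t\end{bmatrix}^*H\begin{bmatrix}x_t\\u_t\end{bmatrix}=u_t^*v_t+x_t^*\lambda_t-x_{t+1}^*\lambda_{t+1}.
$$

Along the schedule $u_t^*v_t=0$. Starting from such an eigenvector and summing over a period gives $u=0$. Then $Q^\ell$ has an eigenvalue of modulus one, contrary to Assumption 1.

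An *excitation* is a sequence $w$ supported on finitely many times $i\ell+t$ with $0\le t<g$. Put

$$
\beta_t=Q^{-t}\beta,\qquad Jw=\sum_{i}\sum_{t=0}^{g-1}w_{i\ell+t}W^{-i}\beta_t .
$$

By controllability, $\beta_0,\dots,\beta_{D-1}$ form a basis.

Consider a solution of (5) with $u=w$ at pinned times and $v=0$ at free times. The vector $W^{-i}\xi_{i\ell}$ equals a constant $\xi^{\rm in}$ before the excitation, and $\xi^{\rm out}=\xi^{\rm in}+Jw$ after it.

Let $0<\rho<1$ differ from all eigenvalue moduli of $W$. Let $\Pi$ be the spectral projector for the moduli above $\rho$. The *response* $Y(w)=(\xi,u,v)$ is the solution with

$$
\xi^{\rm in}=-\Pi Jw,\qquad\xi^{\rm out}=(I-\Pi)Jw .
$$

Choose $\kappa<1$ such that $(\rho W^{-1})^i\Pi$ and $(W/\rho)^i(I-\Pi)$ are $O(\kappa^i)$. For $w$ supported in $[0,3\ell)$,

$$
|Y_t(w)|=O\big(\|w\|\,\rho^{t/\ell}\kappa^{|t|/\ell}\big).\tag{7}
$$

The scaled shift $(\Sigma w)_t=\rho w_{t-\ell}$ commutes with $Y$, and $J\Sigma=\rho W^{-1}J$.

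**Lemma 3.** If the locus is not real, there are a schedule, a rational $\rho$, and a rational excitation $b$ supported in $[0,g)$ with the following properties. Its entries $b_0,\dots,b_{D-1}$ are nonzero, and its response satisfies

- **(a)** $b_tv_t<0$ whenever $b_t\ne0$;
- **(b)** $|v_t|>\max(\rho|v_{t-\ell}|,\ \rho^{-1}|v_{t+\ell}|)$ whenever $b_t\ne0$;
- **(c)** $v_{t-\ell}\ne0$ and $v_{t-2\ell}\ne0$ for $0\le t<D$.

### A.3 Proof of Lemma 3

It suffices to find a real $b$ with its first $D$ entries nonzero, satisfying (a), and with

$$
\omega(\beta_t,\operatorname{im}\Pi)\ne\{0\},\qquad0\le t<D.\tag{8}
$$

Indeed, replacing $(\ell,\rho)$ by $(i\ell,\rho^i)$ preserves $\Pi$ and the response. For large $i$ it gives (b), by (7). By (8), each $v_{t-j\ell}=-\omega(\beta_t,W^{-j}\Pi Jb)$, $j=1,2$, depends nontrivially on $b_0,\dots,b_{D-1}$. A small perturbation within the support of $b$ then makes $b$ rational and gives (c).

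If $\varphi<0$, pin all times, take $\ell=g=D$, and choose $\rho$ so small that $\Pi=I$. Then (8) holds and $v_t=\varphi b_t-\sum_{j>t}\omega(\beta_t,\beta_j)b_j$. The choice $b_t=\varepsilon^t$ gives (a) for small $\varepsilon>0$.

Assume from now on that $\varphi>0$. The sum of the poles of $\Phi$ is $\operatorname{tr}Q>0$, and therefore

$$
\Phi(\tau z)\equiv\Phi(z)\quad\Longrightarrow\quad\tau=1.\tag{9}
$$

**Step 1: a product with distinct eigenvalue moduli.** The semigroup $\Gamma$ generated by $T_0,T_1$ is Zariski dense in $\mathrm{Sp}(D,\mathbb C)$. This is an instance of the theory of hypergeometric groups [21], and a direct proof follows.

The closure of $\Gamma$ is a group. Let $\mathfrak g$ be its Lie algebra. For vectors $a,b$, write $a\cdot b$ for the map $\xi\mapsto\omega(a,\xi)b+\omega(b,\xi)a$. Such maps span $\mathfrak{sp}$. The powers of $Q^{-1}T_1$, conjugated by powers of $Q$, show that $\beta_t\cdot\beta_t\in\mathfrak g$ for all $t$.

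Join integers $s,t$ when $\omega(\beta_s,\beta_t)\ne0$. Since $\Phi(z)=\varphi+\sum_{j\ge1}\omega(\beta,Q^j\beta)z^{-j}$, (9) shows that this graph is connected. The identity

$$
[\beta_t\cdot\beta_t,\ \beta_i\cdot\beta_s]=2\omega(\beta_t,\beta_i)\,\beta_t\cdot\beta_s+2\omega(\beta_t,\beta_s)\,\beta_i\cdot\beta_t
$$

with $i=s$ gives $\beta_s\cdot\beta_t\in\mathfrak g$ for adjacent $s,t$. Induction along paths then gives this for all pairs. Hence $\mathfrak g=\mathfrak{sp}$.

Every Zariski-dense subsemigroup of $\mathrm{Sp}(D,\mathbb R)$ contains a matrix whose $D$ eigenvalues have distinct moduli. This is the theorem on loxodromic elements of Gol'dsheid–Margulis, Benoist–Labourie and Prasad [22, Chapter 6]. Fix such a matrix $S\in\Gamma$.

**Step 2: an interval of non-real roots.** By Lemma 1, some $c_\alpha$ has a non-real root. Roots occur in reciprocal pairs, and none lies on the unit circle because $\Phi\ge r$ there. Choose a compact interval $\mathcal I\subset(0,1)$ on which the roots $z_j(\alpha)$ are simple and analytic, and $z_1$ is non-real with $|z_1|<1$. Shrink $\mathcal I$ so that each $|z_j|-|z_1|$ vanishes identically or nowhere. By (9), no ratio of distinct roots is constant.

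No real root has modulus $|z_1|$ on $\mathcal I$. Otherwise it satisfies $z_j^2=z_1z_2$, where $z_2$ is the conjugate of $z_1$. The polynomial $c_\alpha(z)$ is irreducible in $(\alpha,z)$, being linear in $\alpha$ with coprime coefficients. Analytic continuation thus permutes its roots transitively, so the square of every root is a product of two other roots. But at a generic nearby complex $\alpha$ all moduli are distinct, and this fails for the largest root.

Let $\mathcal V^+(\alpha)$ be spanned by the eigenvectors of $T_\alpha$ with modulus above $|z_1|$, and $\mathcal V^-(\alpha)$ by the others. Put $k=\dim\mathcal V^++1$, so that $n<k<D$. Let $e_1$ be an eigenvector for $z_1$.

**Step 3: generic subspaces.** Let $S^+$ and $S^-$ be the invariant subspaces of $S$ for its $k$ largest and its remaining moduli. Fix $\alpha$ in the interior of $\mathcal I$. There are $U_1,U_2\in\Gamma$ such that $E=U_2S^+$ and $E'=U_1^{-1}S^-$ satisfy, after complexification:

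1. $\omega(\beta,T_\alpha^t\xi)\ne0$ for $0\ne\xi\in E\cap\mathcal V^-$ and $0\le t<D$.
2. $E$ is complementary to the span of the eigenvectors in $\mathcal V^-$ other than $e_1$.
3. $E'$ is complementary to $\mathcal V^+\oplus\mathbb Ce_1$.
4. $E\cap E'=\{0\}$.
5. $\omega(\beta_t,E)\ne\{0\}$ for $0\le t<D$.

Each condition is Zariski open on the irreducible variety $\mathrm{Sp}(D,\mathbb C)^2$. By Step 1, it is enough to satisfy them separately in that variety.

Both $S^+$ and $\mathcal V^+\oplus\mathbb Ce_1$ contain a Lagrangian subspace, namely the unstable subspace of the respective matrix. By Witt's theorem some symplectic map takes one to the other. Using it as $U_2$ gives condition 2. It also gives condition 1, since $\omega(\beta,e_1)\ne0$ by observability. Using its inverse as $U_1$ gives condition 3. The identity matrices give condition 4, and transitivity on nonzero vectors gives condition 5 for each $t$.

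Shrink $\mathcal I$ so that the conditions hold throughout it.

**Step 4: a sign change.** Fix real basis matrices for $E,E'$, denoted by the same letters, and put

$$
G_g(\alpha)=\det[T_\alpha^gE,\ E'].
$$

Let $\pi(\alpha)$ be the real, nonzero product of the $k-1$ largest roots. Expansion in eigenvectors gives, uniformly on $\mathcal I$ as $g\to\infty$,

$$
h_g:=\frac{G_g}{(\pi|z_1|)^g}=\sum_{j:\,|z_j|=|z_1|}\gamma_j(\alpha)e^{\mathrm ig\theta_j(\alpha)}+o(1),\qquad\theta_j=\arg z_j .
$$

The $\gamma_j$ are continuous, and $\gamma_1\ne0$ by conditions 2 and 3. By Step 2, all $\theta_j$ in the sum and all their pairwise differences are nonconstant analytic functions. The Riemann–Lebesgue lemma, applied away from their finitely many critical points, gives

$$
\int_{\mathcal I}h_g\to0,\qquad\int_{\mathcal I}h_g^2\to\sum_j\int_{\mathcal I}|\gamma_j|^2>0 .
$$

The $h_g$ are uniformly bounded. Hence $G_g$ takes both signs on $\mathcal I$ for all large $g$.

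Suppose that $\xi\in E$ is a unit vector with $T_\alpha^g\xi\in E'$. Since $\mathcal V^+\cap E'=\{0\}$, the $\mathcal V^+$ component of $T_\alpha^g\xi$ is at most a constant times its $\mathcal V^-$ component. The gap in moduli forces the $\mathcal V^+$ component of $\xi$ to be $o(1)$, uniformly in $\alpha$. For large $g$, condition 1 and compactness show that every such $\xi$ satisfies

$$
\omega(\beta,T_\alpha^t\xi)\ne0,\qquad0\le t<D.\tag{10}
$$

The sequence $G_g(0)$ satisfies an invertible linear recurrence in $g$, and $G_0(0)\ne0$ by condition 4. It is therefore nonzero infinitely often. Fix a large $g\ge D$ with $G_g(0)\ne0$.

**Step 5: the schedule.** Each product $W_i=U_2S^iU_1Q^g$ defines a schedule. After scaling, the exterior powers $\wedge^kW_i$ converge to a rank-one map. Its trace is a nonzero multiple of $G_g(0)$.

So for large $i$, the $k$th and $(k+1)$st eigenvalue moduli of $W_i$ differ. The corresponding dominant and complementary subspaces satisfy $E_i^+\to E$ and $Q^gE_i^-\to E'$. Choose a rational $\rho$ in the gap. Then $\rho<1$, because $W_i$ is symplectic and $k>n$.

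For large $i$ the sign change of Step 4 persists. There are thus $\alpha\in\mathcal I$ and a unit vector $\xi\in E_i^+$ with $T_\alpha^g\xi\in Q^gE_i^-$. By compactness (10) also persists, and condition 5 gives (8).

Put $b_t=-(\alpha/\varphi)\,\omega(\beta,T_\alpha^t\xi)$ for $0\le t<g$. The solution starting at $\xi_0=\xi$ with excitation $b$ has $\xi^{\rm in}\in E_i^+$ and $\xi^{\rm out}\in E_i^-$, so it is the response. On $[0,g)$ it satisfies $v_t=-\varphi(1-\alpha)b_t/\alpha$, which proves (a). ∎

### A.4 Proof of Theorem 3

Fix the objects of Lemma 3, with the sign of $b$ chosen so that $b_0>0$. Bits will be stored at geometrically decreasing scales and erased as they are read. This idea comes from the superincreasing knapsack reduction of Karloff and Ruzzo [23].

**A cell.** For bits $y,y'$, the excitation $y\Sigma b+y'\Sigma^2b$ has gradient

$$
\gamma_t(y,y')=y\rho\,v_{t-\ell}+y'\rho^2v_{t-2\ell}.
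$$

The *switch times* are $0,\dots,D-1$, together with $\ell+t$ and $2\ell+t$ for $b_t\ne0$.

Given a small vector $\zeta$, a correction $d(y,y')=O(|\zeta|)$ will be constructed on the switch times such that

$$
Jd(y,y')=(1-yy')\zeta.\tag{11}
$$

Let $J_i$ be the invertible restriction of $J$ to the times $i\ell,\dots,i\ell+D-1$. For $0\le t<D$, property (c) shows that $\gamma_t$ has a unique minimizer and a unique maximizer on $\{0,1\}^2$. These are opposite corners. Their indicator functions therefore have the same coefficient $\epsilon_t=\pm1$ of $yy'$.

Put $h_t=-\epsilon_t(J_0^{-1}\zeta)_t$. Let $d_t$ be $h_t$ times the indicator of the minimizer if $h_t\ge0$, and $h_t$ times the indicator of the maximizer otherwise. The terms in $yy'$ then cancel in

$$
(1-yy')\zeta-J_0(d_0,\dots,d_{D-1})=\zeta^0+y\zeta^1+y'\zeta^2 .
$$

Place $J_1^{-1}(\zeta^0+y\zeta^1)$ at the $D$ times starting from $\ell$, and $J_2^{-1}y'\zeta^2$ at those starting from $2\ell$. This gives (11).

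Let $w(y,y')=y\Sigma b+y'\Sigma^2b+d(y,y')$. There is a constant $\delta>0$ with the following property.

> **(S)** Each switch time has a threshold $\vartheta_t$ with $|\gamma_t-\vartheta_t|\ge\delta$ at all four corners. The input $w_t$ takes its largest value where $\gamma_t<\vartheta_t$, and its smallest value where $\gamma_t>\vartheta_t$.

For $t<D$, choose a threshold that separates the selected corner from the others. At time $\ell+t$, the input depends only on $y$, with slope $\rho b_t+O(|\zeta|)$. By (b), the gradients for $y=0$ are separated from those for $y=1$. By (a), they are ordered oppositely to the inputs. Time $2\ell+t$ is treated in the same way with $y'$. All thresholds can be taken from a fixed finite set.

**A circuit.** Consider NAND gates $j=1,\dots,m$ with predecessors $l(j),l'(j)<j$. Their values are

$$
o_0=0,\qquad y_j=o_{l(j)},\qquad y_j'=o_{l'(j)},\qquad o_j=1-y_jy_j'.
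$$

Deciding $y_m$ is P-complete [11].

Let $\Pi^c$ be the spectral projector of $W$ for the moduli in $(\rho,1)$. For a large constant $L\ge3$, put $X=(\rho W^{-1})^L$, $\eta=\Pi^cJ\Sigma b$, $\eta'=\Pi^cJ\Sigma^2b$, and

$$
\zeta_j=-\sum_{i:\,l(i)=j}X^{i-j}\eta-\sum_{i:\,l'(i)=j}X^{i-j}\eta'=O(\kappa^L).
$$

These vectors depend only on the wiring. Let $w^j$ be the cell for $\zeta_j$, and set $w=\sum_j\Sigma^{jL}w^j(y_j,y_j')$. By (11),

$$
\Pi^cJw=\sum_jX^j\big(y_j\eta+y_j'\eta'+o_j\zeta_j\big)=0 .
$$

By (7), $Y_t(w)=O(\rho^{t/\ell})$ for $t\ge0$. The last identity shows that $\xi_0=\xi^{\rm in}$ lies in the unstable subspace of $W$. Hence $Y(w)$ decays geometrically in both time directions, uniformly over all circuits.

At a switch time $jL\ell+t$ of cell $j$, (7) also shows that the gradient of $Y(w)$ is

$$
\rho^{jL}\big(\gamma_t(y_j,y_j')+O(\kappa^L)\big).
$$

Fix $L$ so that (S) applies and this error is below $\delta/2$.

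**The MPC data.** At time $jL\ell+t$, let the bounds be the minimum and maximum of $\rho^{jL}w_t^j$ over the four corners. Let $f_u=-\rho^{jL}\vartheta_t$, using the thresholds of cell $j$. At other pinned times both bounds are zero. At free times they are $\pm R$, for a constant $R$ larger than all inputs of $Y(w)$ by a fixed margin. All other stage data vanish. None of these data requires the gate values.

By (S), the trajectory $Y(w)$, with $f_u$ added to its gradient, satisfies (2)–(3). The gradient has modulus at least $\delta\rho^{mL}/2$ at every switch time. At time $(mL+1)\ell$ the bounds are distinct, and the upper one is active exactly when $y_m=1$.

**Truncation and rounding.** Restrict the trajectory to $[-N_1,N_1]$, where $N_1$ is a large constant multiple of $m$. It solves (1) for values of $\bar x$ and $f_N$ of size $2^{-\Omega(N_1)}$. Replace these by zero, and round the other data to $N_1$ binary places.

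The condensed Hessian satisfies $rI\preceq M\preceq O(1)I$, by Assumptions 1 and 2. The projected gradient map, with a small fixed step, is therefore a contraction uniformly in the horizon. It is also Lipschitz in the data. Hence the optimal inputs and gradients change by $2^{-\Omega(N_1)}$. For a large enough ratio $N_1/m$, all gradient signs at switch times are preserved, and the two output bounds remain distinct. The answer is unchanged.

The reduction uses sums and powers of fixed matrices over a fixed real number field. Arithmetic, sign tests and rounding to polynomially many bits in such a field are in NC. Convex QP is in P [24], so statement 2 follows.

**Counting active sets.** Use the same construction with all $\zeta_j=0$ and arbitrary bits $y_j,y_j'$. Take the horizon $[0,N]$ and $m=\lfloor cN\rfloor$ for a small constant $c>0$. The stage data do not depend on the bits.

For each choice of bits, let $\bar x$ be the state of $Y(w)$ at time zero. Setting $f_N=0$ is a perturbation of size $O(\rho^{N/\ell})$, which preserves the active set as above. So does a sufficiently small change in $\bar x$. The $4^m$ choices give distinct active sets, which proves statement 1. ∎
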